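# Batch Expected Improvement Has No Approximation Scheme, but Greedy Beats 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Bayesian optimization chooses a batch of experiments by maximizing the expected improvement or the probability of improvement under a correlated Gaussian belief. The standard guarantee for this step is the factor 1 − 1/e of greedy selection. We show that the best factor attainable in polynomial time lies strictly between 1 − 1/e and 1, assuming the exponential time hypothesis. Neither objective has a polynomial-time approximation scheme unless NP can be solved in subexponential time. This holds even for a zero-mean process with the squared exponential kernel, on instances where every batch improves with constant probability. Conversely, the unmodified greedy algorithm exceeds 1 − 1/e by an absolute constant for every Gaussian belief, incumbent and batch size. The latter result extends to maximum coverage by half-spaces under any log-concave measure.

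**Key words:** batch Bayesian optimization, expected improvement, hardness of approximation, greedy algorithms

## 1. Background

Bayesian optimization is used when each evaluation of an objective is expensive, as in hyperparameter tuning or materials design. A Gaussian process describes what is known about the objective, and an acquisition function scores the possible next experiments. When several experiments run in parallel, the score must be assigned to a whole batch. Two standard scores are the expected amount by which the batch improves on the best value seen so far, called the incumbent, and the probability that it improves at all (Ginsbourger et al. 2010, Wang et al. 2020).

Correlation makes the choice of a batch a combinatorial problem. Consider three candidates with outcomes $X_A=0.25+Z_1$, $X_B=Z_2$ and $X_C=-Z_2$, where $Z_1,Z_2$ are independent standard normal variables and the incumbent is 0. Table 1 shows that $A$ is the best single candidate but does not belong to the best pair. Adding the best candidate at each step therefore loses about a fifth of the optimum.

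**Table 1** Probability of improvement in the example

| Batch | $A$ | $B$ or $C$ | $\{A,B\}$ or $\{A,C\}$ | $\{B,C\}$ |
|---|---|---|---|---|
| Probability | 0.599 | 0.500 | 0.799 | 1.000 |

Both scores are submodular, so this greedy rule always obtains a fraction $1-1/e$ of the optimum (Wilson et al. 2018). For arbitrary joint distributions, no efficient algorithm does better unless P = NP. For independent outcomes, one can come arbitrarily close to the optimum. The correlated Gaussian case used in practice lies between these extremes, and it raises two questions. Does it admit an approximation scheme? If not, can the factor $1-1/e$ be improved at all? To our knowledge, neither had been answered.

Each question presents a challenge. The usual hardness proofs prescribe arbitrary overlaps between events, whereas Gaussian improvement events are half-spaces whose overlaps are constrained by Euclidean geometry. A better guarantee must exploit those constraints without any assumption on the dimension, the covariance or the incumbent.

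We address the first challenge by encoding a coloring problem in very weak pairwise overlaps, then amplifying them with a product of subexponential size. We address the second by proving that many small half-spaces cannot nearly partition a log-concave distribution. A worst-case greedy run would require such a partition.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 present the two results, and Section 6 concludes. The Online Appendix contains the proofs.

## 2. Related works

**Batch acquisition functions.** Wang et al. (2020) develop a stochastic gradient method for batch expected improvement. Wilson et al. (2018) prove submodularity for a family that includes both of our objectives, so the bound of Nemhauser et al. (1978) applies. Hunter et al. (2016) study the probability that at least one selected Gaussian variable exceeds a threshold, and approximate it through pairwise intersections. Our reduction works in a regime where such intersections are the leading correction. The NP-hardness result in their paper concerns discrete distributions.

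**Selecting random variables.** For independent, explicitly given variables, the expected maximum admits approximation schemes (Chen et al. 2016, Mehta et al. 2020, Segev and Singla 2021). With arbitrary dependence, the problem contains maximum coverage and inherits its threshold of $1-1/e$ (Feige 1998). Barman and Fawzi (2018) establish the same threshold for choosing a codebook on an arbitrary discrete channel. The Gaussian-channel version of their objective is an intermediate problem in our reduction.

**Geometric coverage.** Bhore et al. (2026) exceed $1-1/e$ for set systems of low shallow-cell complexity by combining linear programming with greedy solutions. They also study volume maximization. Our positive result analyzes greedy selection itself and uses log-concavity of the measure, in any dimension.

**Techniques.** The reduction uses the conflict graph of Feige et al. (1996) and the coloring of Cartesian products by sums (Sabidussi 1957). Lemma EC.4 is a quantitative form of the Gaussian tail limit of Pickands (1969) and Hüsler and Reiss (1989). The greedy analysis relies on Prékopa (1973).

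## 3. Problem formulation

There are $n$ candidates with outcomes $X\sim\mathcal N(\mu,\Sigma)$, an incumbent $\tau\in\mathbb R$, and a batch size $q\le n$. For $S\subseteq[n]$, define

$$
\mathrm{EI}(S)=\mathbb E\Big[\big(\max_{i\in S}X_i-\tau\big)^+\Big],\qquad
\mathrm{PI}(S)=\Pr\Big[\max_{i\in S}X_i>\tau\Big].
$$

Both are zero on the empty set. For $f\in\{\mathrm{EI},\mathrm{PI}\}$, the problem is

$$
\mathrm{OPT}=\max_{|S|=q}f(S).
$$

An *$\alpha$-approximation* returns a batch of value at least $\alpha\,\mathrm{OPT}$. We write $\varphi$ for the standard Gaussian density in any dimension, and $Q(t)=\Pr[\mathcal N(0,1)>t]$.

## 4. Hardness for the Squared Exponential Kernel

### 4.1. Model Formulation

A *standard instance* consists of rational points $y_1,\dots,y_n\in\mathbb R^d$, a rational incumbent and a batch size. Its belief is

$$
\mu=0,\qquad \Sigma_{ij}=\exp\big(-\|y_i-y_j\|^2/2\big).
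$$

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$, where $s$ is the input length. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $r$ variables cannot be solved in time $O(2^{cr})$ (Impagliazzo and Paturi 2001). We reduce from the following problem.

**Lemma 1 (Petrank 1994, Feige et al. 2002).** *There is a rational $\eta>0$ for which it is NP-hard to distinguish two kinds of 5-regular graphs. A YES graph is 3-colorable. In a NO graph, every 3-coloring leaves at least a fraction $\eta$ of the edges monochromatic.*

### 4.2. The Reduction

Given a graph on $N$ vertices, the reduction has three phases.

1. **Embedding.** Replace each edge by a path of constant length $\ell$, and represent each possible label of each node by a vector. Unit Gaussians centered at conflicting labels overlap by $p=N^{-\Theta(1/\ell)}$. For each label, all its other overlaps together are $o(p)$.
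2. **Amplification.** Take a Cartesian power of order $m=\Theta(1/p)$. Conflicts now cost a constant fraction of the objective, while the number of points is only $\exp(N^{O(1/\ell)})$.
3. **Transfer.** Shrink the configuration and place many copies far apart. At a suitable incumbent, EI and PI are asymptotically increasing functions of the mass that the selected Gaussians cover.

Long paths are what make $p$ large enough for the product to have subexponential size.

### 4.3. Lower bounds

**Theorem 1.** *Let $f$ be EI or PI, restricted to standard instances.*

1. ***No approximation scheme.*** *If there is a polynomial-time $(1-\varepsilon)$-approximation for every $\varepsilon>0$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*
2. ***An absolute gap.*** *Under ETH, for every $C\ge1$ there is an $\varepsilon_C>0$ such that no $(1-\varepsilon_C)$-approximation runs in time $\exp(O((\ln s)^C))$ on inputs of length $s$. The case $C=1$ is polynomial time.*
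3. ***NP-hardness.*** *For some constant $C_0$, approximation within $1-(\ln n)^{-C_0}$ is NP-hard.*

*The instances in parts 1 and 2 have $q=n/3$, $\tau=(1+o(1))\sqrt{2\ln n}$ and dimension polylogarithmic in $n$. Every batch in these instances has $1/3\le\mathrm{PI}(S)\le2/3$.*

The difficulty therefore does not come from a vanishing chance of improvement. The reductions are deterministic, so randomized algorithms are excluded under the randomized versions of the assumptions. By Lemma EC.5, the theorem also holds when the input is an explicit rational covariance matrix, or when the belief is the posterior after observing the value $\tau$ at one remote point.

## 5. Greedy Selection Beyond 1 − 1/e

### 5.1. Half-Space Coverage and Greedy Approximation

Let $\nu$ be a measure on a Euclidean space with a log-concave density. Its total mass may be infinite. Let $h_1,\dots,h_n$ be affine functions such that each $H_i=\{h_i>0\}$ has finite measure, and put

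$$
f(S)=\nu\Big(\bigcup_{i\in S}H_i\Big). \tag{1}
$$

Both objectives have this form. Write $X=\mu+\Sigma^{1/2}g$ with $g$ standard Gaussian. For PI, use the density $\varphi(g)$ and $h_i=X_i-\tau$. For EI, add a coordinate $u$, and use the density $\varphi(g)\mathbf 1\{u>\tau\}$ and $h_i=X_i-u$.

The greedy algorithm starts from the empty set and, $q$ times, adds a new candidate with the largest marginal gain. To allow for estimation error, call a run *$\xi$-greedy* if each selected gain is within $\xi\,\mathrm{OPT}/q$ of the largest available gain.

**Theorem 2.** *For every function of the form (1), every $q$ and every $\xi\ge0$, a $\xi$-greedy run returns a set $S$ with*

$$
f(S)\ge\Big(1-\frac1e+\frac1{4000}-\xi\Big)\mathrm{OPT}.
$$

*In particular, this holds for EI and PI with arbitrary $\mu$, $\Sigma$ and $\tau$.*

The classical factor $1-(1-1/q)^q$ tends to $1-1/e$ as the batch grows, whereas the improvement here is uniform in $q$.

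The proof uses the fact that the region newly covered in one greedy step is convex. A constant share of this region must be missed by the optimal batch, covered by it more than once, or concentrated in a few of its half-spaces. Each case creates slack in the classical analysis.

### 5.2. Evaluation by Simulation

Rare improvements do not prevent an efficient implementation. Following Karp and Luby (1983), choose $i\in S$ with probability proportional to $\nu(H_i)$, and draw a point from $\nu$ conditioned on $H_i$. If $K$ counts the half-spaces of $S$ that contain this point, then

$$
f(S)=\mathbb E[1/K]\sum_{i\in S}\nu(H_i).
$$

For EI and PI, each $\nu(H_i)$ has a closed form, and a draw requires only one-dimensional sampling and Gaussian conditioning. Since $1/K\in[1/q,1]$, polynomially many draws estimate every required value to relative error $\xi/(2q)$ with high probability. The resulting run is $\xi$-greedy.

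## 6. Conclusion

Under the randomized form of ETH, the best polynomial-time approximation factor for batch EI, and for batch PI, lies in $[\,1-1/e+1/4000,\ 1-\varepsilon_1\,]$ for an absolute constant $\varepsilon_1>0$. Gaussian correlation thus makes batch selection harder to approximate than independence does, and easier than arbitrary dependence.

Both margins are small, and we have not optimized them. The exact threshold remains open. So does the question of whether a constant gap follows from P ≠ NP alone.

## References

Barman S, Fawzi O (2018) Algorithmic aspects of optimal channel coding. *IEEE Transactions on Information Theory* 64(2):1038–1045.

Bhatia R (1997) *Matrix Analysis* (Springer).

Bhore S, Chan TM, Manurangsi P (2026) Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *NeurIPS*.

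Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43(2):268–292.

Feige U, Halldórsson MM, Kortsarz G, Srinivasan A (2002) Approximating the domatic number. *SIAM Journal on Computing* 32(1):172–195.

Ginsbourger D, Le Riche R, Carraro L (2010) Kriging is well-suited to parallelize optimization. *Computational Intelligence in Expensive Optimization Problems*, 131–162 (Springer).

Hunter DS, Vielma JP, Zaman T (2016) Picking winners in daily fantasy sports using integer programming. arXiv:1604.01455.

Hüsler J, Reiss RD (1989) Maxima of normal random vectors: Between independence and complete dependence. *Statistics & Probability Letters* 7(4):283–286.

Impagliazzo R, Paturi R (2001) On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

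Karp RM, Luby M (1983) Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 56–64.

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. *NeurIPS*.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294.

Petrank E (1994) The hardness of approximation: Gap location. *Computational Complexity* 4:133–157.

Pickands J (1969) Upcrossing probabilities for stationary Gaussian processes. *Transactions of the AMS* 145:51–73.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Sabidussi G (1957) Graphs with given group and given graph-theoretical properties. *Canadian Journal of Mathematics* 9:515–525.

Segev D, Singla S (2021) Efficient approximation schemes for stochastic probing and prophet problems. *ACM EC*.

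Wang J, Clark SC, Liu E, Frazier PI (2020) Parallel Bayesian global optimization of expensive functions. *Operations Research* 68(6):1850–1865.

Wilson JT, Hutter F, Deisenroth MP (2018) Maximizing acquisition functions for Bayesian optimization. *NeurIPS*.

# Online Appendix

## EC.1. Proof of Theorem 1

Let $G$ be a graph from Lemma 1 with $N$ vertices. We may assume that $N$ is large, since bounded instances can be solved directly.

### EC.1.1. Embedding

**Lemma EC.1.** *Let $\ell\ge2$ and $\gamma=\eta/(5\ell)$. In time polynomial in $\ell N$, one can construct a graph $\mathcal H$ on a set $\mathcal V$ and vectors $b_v\in\{0,1\}^{O(\ell N)}$, $v\in\mathcal V$, with the following properties. The size $M=|\mathcal V|$ satisfies $N\le M\le 8\ell N$, and all degrees are at most 12.*

1. *If $G$ is a YES graph, $\mathcal H$ has a proper coloring $\chi:\mathcal V\to\mathbb Z_3$ with three classes of equal size.*
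2. *If $G$ is a NO graph, every independent set of $\mathcal H$ has size at most $(1-\gamma)M/3$.*
3. *Every $b_v$ has squared norm $\ell+22$. The squared distance $\|b_v-b_{v'}\|^2$ is 42 for adjacent vertices and at least 44 for distinct nonadjacent vertices. For each $v$, it equals $44+2\ell$ for all but at most $30\ell$ vertices $v'$.*

*Proof.* Replace each edge $uu'$ of $G$ by a path $z_0=u,z_1,\dots,z_\ell=u'$. Its first link requires different labels at its ends, and its other links require equal labels. The resulting node set $U$ satisfies $N\le|U|\le5\ell N/2$.

Put $\mathcal V=U\times\mathbb Z_3$. Join $(z,c)$ to $(z,c')$ whenever $c\ne c'$, and call these *internal edges*. For each link $zz'$, join $(z,c)$ to $(z',c')$ whenever the labels $c,c'$ violate the link. Each vertex has two internal edges and at most ten others.

A proper coloring of $G$ extends to a labeling $\lambda:U\to\mathbb Z_3$ that satisfies all links. Then $\chi(z,c)=c-\lambda(z)$ is a proper coloring of $\mathcal H$, and it takes each value once above each node. This proves part 1.

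An independent set gives at most one label to each node and satisfies every link whose ends are both labeled. Color the unlabeled vertices of $G$ arbitrarily. The path of every monochromatic edge then contains an unlabeled node. A NO graph has at least $5\eta N/2$ such edges, and each node lies on at most five paths. Hence at least $\eta N/2\ge\gamma|U|$ nodes are unlabeled, which proves part 2.

For part 3, let $b_{(z,c)}$ be the indicator vector of a set of tokens of two kinds.

- *Position tokens.* The three vertices above the node $z_i$ on the path from $u$ to $u'$ receive the $\ell$ tokens $\{(u,j):i<j\le\ell\}\cup\{(u',j):1\le j\le i\}$. At an original vertex of $G$, this set does not depend on the path.
- *Edge tokens.* Each internal edge has one token, and each other edge has two. They are given to both ends of the edge. Each vertex is then padded with private tokens until it has exactly 22 tokens of this kind.

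An internal edge has squared length $0+42$, and any other edge has squared length $2+40$. Distinct nonadjacent vertices share no edge tokens, so these tokens contribute 44.

Finally, a node uses position tokens of at most two original vertices, and the tokens of each original vertex are used by at most $5\ell$ nodes. Thus at most $30\ell$ vertices share a position token with a given vertex. All others are nonadjacent to it and lie at squared distance $44+2\ell$. ∎

Choose an integer $\rho\ge1$ with $M\le e^{\ell\rho^2/4}$, and set

$$
a_v=\rho b_v,\qquad R=\sqrt{42}\,\rho,\qquad p=Q(R/2),\qquad \beta=(30\ell+1)e^{-44\rho^2/8}.
$$

Part 3 and the usual Gaussian tail estimate give, for each $v$,

$$
\sum_{v'\ne v,\ v'\not\sim v}e^{-\|a_v-a_{v'}\|^2/8}\le\beta,\qquad
p=\Theta\big(\rho^{-1}e^{-42\rho^2/8}\big),\qquad
\frac\beta p=O\big(\ell\rho e^{-\rho^2/4}\big). \tag{EC.1}
$$

### EC.1.2. Amplification

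For $x\in\mathcal V^m$, let $a_x=(a_{x_1},\dots,a_{x_m})$, and put $k=M^m/3$. For $S\subseteq\mathcal V^m$ and a standard Gaussian vector $g=(g_1,\dots,g_m)$, define

$$
V(S)=\mathbb E\max_{x\in S}e^{\langle a_x,g\rangle-\|a_x\|^2/2}
=\int\max_{x\in S}\varphi(y-a_x)\,dy, \tag{EC.2}
$$

with $V(\emptyset)=0$. For nonempty $S$, we have $1\le V(S)\le|S|$.

Fix $x\in S$ and write

$$
\Lambda_j(v)=\langle a_v-a_{x_j},g_j\rangle-\tfrac12\|a_v-a_{x_j}\|^2 .
$$

Say that $x$ *wins* if $\sum_j\Lambda_j(x'_j)<0$ for every $x'\in S\setminus\{x\}$. Equivalently, $a_x+g$ is closer to $a_x$ than to any other selected vector. Splitting the integral in (EC.2) into Voronoi cells gives

$$
V(S)=\sum_{x\in S}\Pr[x\text{ wins}]. \tag{EC.3}
$$

The families $\Lambda_j(\cdot)$ are independent across $j$. For a neighbor $v$ of $x_j$ and any real $s$,

$$
\Pr[\Lambda_j(v)\ge s]=Q(R/2+s/R). \tag{EC.4}
$$

Since $\mathbb E e^{\Lambda_j(v)/2}=e^{-\|a_v-a_{x_j}\|^2/8}$, Markov's inequality and (EC.1) give

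$$
\Pr\big[\Lambda_j(v)\ge-s\text{ for some }v\ne x_j,\ v\not\sim x_j\big]\le\beta e^{s/2}. \tag{EC.5}
$$

Taking $s=0$ in both bounds shows that every $S$ satisfies

$$
V(S)\ge\big(1-m(12p+\beta)\big)|S|. \tag{EC.6}
$$

A *line* is a subset of $\mathcal V^m$ obtained by fixing all coordinates but one. Each line is a copy of $\mathcal H$. Call $S$ *light* if, on every line, at most $(1-\gamma)M/3$ points of $S$ have no neighbor in $S$ on that line. Such points form an independent set. Hence **for a NO graph, every set is light**. Lightness can be checked in time polynomial in $M^m$.

**Lemma EC.2.** *Let $\pi=1-(1-p)^m$. Every light set satisfies*

$$
V(S)\le(1-\pi)|S|+\pi(1-\gamma)k.
$$

*Proof.* Let $D(x)$ be the number of lines through $x$ on which $x$ has a neighbor in $S$. Pick one neighbor on each of these lines. Independence and (EC.4), followed by convexity, give

$$
\Pr[x\text{ wins}]\le(1-p)^{D(x)}\le1-\pi+\pi\,\frac{m-D(x)}m .
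$$

There are $mM^{m-1}$ lines, so lightness implies $\sum_{x\in S}(m-D(x))\le m(1-\gamma)k$. Now apply (EC.3). ∎

**Lemma EC.3.** *For a YES graph, there is a set $S^*$ of size $k$ such that, for every $s\ge0$,*

$$
1-\frac{V(S^*)}k\le m\beta e^{s/2}+12m\,Q\Big(\frac R2+\frac sR\Big)+144m^2p\,Q\Big(\frac R2-\frac sR\Big).
$$

*If $m=1$, then also $V(S^*)\ge(1-\beta)k$.*

*Proof.* Let $S^*=\{x:\sum_j\chi(x_j)=0\text{ in }\mathbb Z_3\}$, which has size $k$. If two of its points differ in exactly one coordinate, their entries there have the same color and are therefore nonadjacent. For $m=1$, the last claim follows from (EC.3) and (EC.5).

For general $m$, fix $x\in S^*$ and consider three events:

- (a) $\Lambda_j(v)\ge-s$ for some $j$ and some nonneighbor $v\ne x_j$ of $x_j$;
- (b) $\Lambda_j(v)\ge s$ for some $j$ and some neighbor $v$ of $x_j$;
- (c) $\Lambda_j(v)\ge0$ and $\Lambda_{j'}(v')\ge-s$ for some $j\ne j'$ and neighbors $v\sim x_j$, $v'\sim x_{j'}$.

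By (EC.4), (EC.5) and independence, their probabilities are bounded by the three terms in the statement.

Suppose that none occurs but $\sum_j\Lambda_j(x'_j)\ge0$ for some other $x'\in S^*$. Some coordinate $j$ with $x'_j\ne x_j$ has a nonnegative term. Since (a) and (b) fail, $x'_j$ is a neighbor of $x_j$ and this term is less than $s$. Because $x'_j$ is a neighbor, $x'$ must differ from $x$ in at least one more coordinate. Since (a) and (c) fail, each such coordinate contributes less than $-s$. The sum is then negative, a contradiction. So $x$ wins outside the three events, and (EC.3) completes the proof. ∎

### EC.1.3. Transfer to the acquisition functions

We use the standard facts $-1\le(\ln Q)''\le0$ and $t\le\varphi(t)/Q(t)\le t+1/t$ for $t>0$. With $\kappa=\varphi(t)/(tQ(t))\in[1,1+t^{-2}]$, they imply, for every real $w$,

$$
e^{-\kappa w-w^2/(2t^2)}\le\frac{Q(t+w/t)}{Q(t)}\le e^{-\kappa w}. \tag{EC.7}
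$$

**Lemma EC.4.** *Let $L$ be large and $t=L^3$. Consider at most $e^L$ vectors $a_x$ with a common squared norm $A^2\le L$. Let $X_x$ be the centered squared exponential process at the points $a_x/t$. Uniformly over subsets $S$ and over $0\le s\le2L$,*

$$
\Pr\Big[\max_{x\in S}X_x>t+s/t\Big]=\big(1+O(1/L)\big)\,Q(t)\,e^{-s}\,V(S).
$$

*Proof.* Assume $S\ne\emptyset$, and put $r_{xx'}=\langle a_x,a_{x'}\rangle/t^2$. The matrix with entries $t^2(e^{r_{xx'}}-1-r_{xx'})$ is positive semidefinite by the Schur product theorem. Let $W$ be a centered Gaussian vector with this covariance. Each of its variances is at most $A^4/t^2\le L^{-4}$. Comparing covariances, we may write

$$
X_x=e^{-A^2/(2t^2)}\Big(Z+\frac{\langle a_x,g\rangle+W_x}t\Big),
$$

where $Z\sim\mathcal N(0,1)$, $g$ and $W$ are independent. Conditioning on $(g,W)$, the probability in the statement equals $\mathbb E\,Q(t+w/t)$, where

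$$
\begin{aligned}
w&=(t^2+s)e^{A^2/(2t^2)}-t^2-\max_{x\in S}\big(\langle a_x,g\rangle+W_x\big)\\
&=s+A^2/2-\max_{x\in S}\big(\langle a_x,g\rangle+W_x\big)+O(L^{-4}).
\end{aligned}
$$

Let $\mathcal E$ be the event that $|\langle a_x,g\rangle|\le L^{3/2}$ and $|W_x|\le1/L$ for all $x$. Each bound allows at least $L$ standard deviations, so $\Pr[\mathcal E^c]\le4e^{L-L^2/2}$. On $\mathcal E$ we have $|w|=O(L^{3/2})$, and (EC.7) gives

$$
\frac{Q(t+w/t)}{Q(t)}=\big(1+O(1/L)\big)\,e^{-s}\max_{x\in S}e^{\langle a_x,g\rangle-A^2/2}.
$$

It remains to bound the contribution of $\mathcal E^c$. The left side is always at most $e^{-\kappa w}$. Both $e^{-\kappa w}$ and the maximum on the right have second moment at most $e^{O(L)}$, as one sees by bounding each maximum by a sum. By Cauchy–Schwarz, their expectations over $\mathcal E^c$ are at most $e^{O(L)-L^2/4}$. This is negligible compared with $e^{-s}V(S)/L\ge e^{-2L}/L$. ∎

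We will also use the following two facts. They hold for any centered Gaussian vector with unit variances and $\tau=t$. The second follows from a union bound and (EC.7).

$$
t\,\mathrm{EI}(S)=\int_0^\infty\Pr\big[\max_SX>t+s/t\big]\,ds,\qquad
\int_{2L}^\infty\Pr\big[\max_SX>t+s/t\big]\,ds\le|S|\,Q(t)\,e^{-2L}. \tag{EC.8}
$$

**Lemma EC.5.** *Let $X,X'$ be Gaussian vectors in $\mathbb R^n$, where $X$ has unit variances. Suppose that their means and covariances differ entrywise by at most $e^{-n^2/3}$. For large $n$, their values of $\mathrm{EI}(S)$ differ by at most $e^{-n}$ for all $S$ and $\tau$. The same holds for $\mathrm{PI}(S)$.*

*Proof.* Generate both vectors from one standard Gaussian vector, using the square roots of their covariances. In operator norm, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Hence $\mathbb E\|X-X'\|_\infty\le2ne^{-n^2/6}$, which proves the claim for EI.

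The improvement events can differ only if $\|X-X'\|_\infty>e^{-2n}$ or some $X_i$ is within $e^{-2n}$ of $\tau$. This has probability at most $2ne^{2n-n^2/6}+ne^{-2n}$, which is below $e^{-n}$ for large $n$. ∎

### EC.1.4. Parts 1 and 2

**(a) Parameters.** Fix $\delta\in(0,1)$ and an integer $\ell>252/\delta$. Choose a rational $\theta\in(0,1/25)$ so small that $2(12\theta)^{3/2}\le\gamma\theta/8$. Put $\zeta=\gamma\theta/4$ and $\varepsilon=\zeta/3$. These constants depend only on $\delta$. All limits below are as $N\to\infty$.

Take $\rho=\lceil2\sqrt{(\ln M)/\ell}\,\rceil$. By (EC.1), $1/p=N^{21/\ell+o(1)}$ and $\beta=o(p)$. Choose an integer $m$ with $mp\to\theta$.

For fixed $s$, we have $Q(R/2\pm s/R)=(1+o(1))pe^{\mp s/2}$. Apply Lemma EC.3 with $e^{s/2}=(12\theta)^{-1/2}$. Its right side tends to $2(12\theta)^{3/2}\le\zeta/2$. Also $\pi\to1-e^{-\theta}>\theta/2$. Thus, for large $N$,

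$$
V(S^*)\ge(1-\zeta)k\ \text{ for a YES graph},\qquad \pi\gamma\ge2\zeta. \tag{EC.9}
$$

**(b) The instance.** Put $L=m^2$ and $\tau=t=L^3$. For large $N$, both $m\ln M$ and $\|a_x\|^2=m\rho^2(\ell+22)$ are at most $L$, so Lemma EC.4 applies. Since $kQ(t)\to0$, we can choose an integer $J$ with $JkQ(t)\to1$. Set $q=Jk$ and $n=3q$. The candidates are the rational points

$$
(a_x/t,\ jn),\qquad x\in\mathcal V^m,\quad j\in[J].
$$

We have

$$
\ln n=(1+o(1))\,t^2/2=N^{252/\ell+o(1)}\le N^\delta .
$$

The dimension is $O(m\ell N)=(\ln n)^{O(\ell)}$. The integers $m$ and $J$ are needed only up to a factor $1+o(1)$, so they can be computed from $Q(u)\sim\varphi(u)/u$. The construction takes time polynomial in $n$.

**(c) The value of a batch.** Write a batch as $S=(S_1,\dots,S_J)$ according to the copies, and let

$$
v(S)=\frac1q\sum_{j=1}^JV(S_j)\in[0,1].
$$

Covariances between different copies are at most $e^{-n^2/2}$. By Lemma EC.5, treating the copies as independent changes PI and $t\,\mathrm{EI}$ by $o(1)$. Each copy exceeds $t$ with probability at most $3kQ(t)=o(1)$. For independent copies, Lemma EC.4 therefore gives

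$$
\Pr\big[\max_SX>t+s/t\big]=1-\exp\big(-(1+o(1))\,v(S)e^{-s}\big),
$$

uniformly over batches and over $0\le s\le2L$. Removing the factor $1+o(1)$ changes this expression by $o(1)e^{-s}$. Together with (EC.8), this yields

$$
\mathrm{PI}(S)=F_1(v(S))+o(1),\qquad t\,\mathrm{EI}(S)=F_2(v(S))+o(1), \tag{EC.10}
$$

where

$$
F_1(v)=1-e^{-v},\qquad F_2(v)=\int_0^\infty\big(1-e^{-ve^{-s}}\big)\,ds .
$$

Both functions vanish at 0. Their derivatives are $e^{-v}$ and $(1-e^{-v})/v$, which lie in $[1/e,1]$ on $(0,1]$.

By (EC.6) and $12\theta<1/2$, every batch has $v(S)\ge1/2$ for large $N$. Hence $1/3\le\mathrm{PI}(S)\le2/3$, as the theorem claims.

**(d) Deciding the graph.** Let $F$ be the function in (EC.10) for the chosen objective. If all parts $S_j$ are light, Lemma EC.2 and (EC.9) give $v(S)\le1-\pi\gamma\le1-2\zeta$. The value of $S$, normalized as in (EC.10), is then at most

$$
F(1-\zeta)-\zeta/e+o(1).
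$$

For a YES graph, selecting $S^*$ in every copy gives a normalized value of at least $F(1-\zeta)-o(1)$. Since $F\le1$ on $[0,1]$, every $(1-\varepsilon)$-approximate batch has normalized value at least

$$
F(1-\zeta)-\zeta/3-o(1).
$$

For large $N$, such a batch must have a part that is not light. For a NO graph, every part is light. Checking the returned batch for lightness therefore decides the graph.

Consequently, a $(1-\varepsilon)$-approximation with running time $\exp(O((\ln n)^C))$ solves the problem of Lemma 1 in time $\exp(O(N^{\delta C}))$. For part 1, take $C=1$ and let $\delta$ be arbitrarily small. For part 2, Lemma 1 maps a 3-SAT formula on $r$ variables to a graph with $N=O(r^c)$ vertices, for an absolute constant $c\ge1$. Taking $\delta=1/(2cC)$ gives running time $\exp(O(\sqrt r))$, contrary to ETH.

### EC.1.5. Part 3

Take $\ell=\lceil\ln N\rceil$, $\rho=\lceil4\sqrt{\ln\ell}\,\rceil$ and $m=1$. For large $N$, we have $M\le e^{\ell\rho^2/4}$. By (EC.1),

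$$
\gamma p\ge\ell^{-O(1)},\qquad \frac\beta{\gamma p}=O(\rho/\ell^2)\to0 .
$$

Let $L$ be a sufficiently large fixed power of $\ell$, so that Lemma EC.4 applies and $L\gamma p\to\infty$. Use the $n=M$ points $a_v/t$, with $\tau=t=L^3$ and $q=k$. This construction takes polynomial time.

By Lemma EC.4 and (EC.8), both $\mathrm{PI}(S)$ and $t\,\mathrm{EI}(S)$ equal $(1+O(1/L))Q(t)V(S)$. A light batch has $V(S)\le(1-\gamma p)k$ by Lemma EC.2. A YES graph has a batch with $V(S^*)\ge(1-\beta)k$ by Lemma EC.3.

Thus, for large $N$, a $(1-\gamma p/2)$-approximate batch is light exactly when $G$ is a NO graph. Finally, $\gamma p/2\ge(\ln n)^{-C_0}$ for a suitable constant $C_0$. ∎

## EC.2. Proof of Theorem 2

We use Prékopa's (1973) theorem that integrating some variables out of a log-concave function leaves a log-concave function. Fix an optimal batch $O$, and let $K=\sum_{i\in O}\mathbf 1_{H_i}$.

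**Lemma EC.6.** *For every convex set $D$ of finite measure and every $\Delta\ge0$,*

$$
\nu(D)\le17\,\nu(D\cap\{K=0\})+3\int_D(K-1)^+d\nu+14\Delta+2\sum_{i\in O}\big(\nu(D\cap H_i)-\Delta\big)^+ .
$$

*Proof.* The case $\nu(D)=0$ is trivial. Otherwise, rescale $\nu$ and $\Delta$ so that $\nu(D)=1$. Write $\Pr$ for $\nu$ restricted to $D$, which is a log-concave probability measure. Put

$$
x_i=\Pr[h_i>0],\qquad z=\Pr[K=0],\qquad \omega=\mathbb E(K-1)^+,\qquad B=\sum_{i\in O}(x_i-\Delta)^+ .
$$

If some $x_i=1$, then $14\Delta+2B\ge1$ and we are done. Indices with $x_i=0$ can be discarded.

For each remaining $i$, the function $u\mapsto\ln\Pr[h_i>u]$ is concave by Prékopa's theorem, and it is finite near 0. It tends to $0>\ln x_i$ as $u\to-\infty$, so any supporting line at 0 has strictly negative slope. After multiplying $h_i$ by a positive constant, we may therefore assume

$$
\Pr[h_i>u]\le x_ie^{-u}\qquad\text{for all }u\in\mathbb R. \tag{EC.11}
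$$

Define the disjoint events

$$
E_i=\{0<h_i\le7/4,\ \text{ and }h_l\le-1/4\text{ for all }l\ne i\}.
$$

If $K=1$ and no $E_i$ occurs, then some $h_i$ exceeds $7/4$ or lies in $(-1/4,0]$. By (EC.11), this has probability at most

$$
\big(e^{-7/4}+e^{1/4}-1\big)\sum_ix_i\le\tfrac12\,\mathbb EK .
$$

Since $\mathbb EK=1-z+\omega$ and $\Pr[K=1]\ge1-z-\omega$, we obtain

$$
\sum_i\Pr[E_i]\ge\frac{1-z-3\omega}2 .
$$

Give index $i$ the weight $\min\{\Pr[E_i],\Delta\}$. Because $\Pr[E_i]\le x_i$, the total weight $T$ is at least $(1-z-3\omega)/2-B$. Place the indices one at a time into eight groups, always choosing a currently lightest group. The final group weights differ by at most $\Delta$, so each is at least $(T-7\Delta)/8$.

The function $\Psi(u)=\Pr[h_i\le u_i\text{ for all }i]$ is log-concave, again by Prékopa's theorem. For each group $a$, let $u^{(a)}$ equal $7/4$ on that group and $-1/4$ elsewhere. These eight vectors average to zero. The event defining $\Psi(u^{(a)})$ contains $E_i$ for every $i$ in group $a$. Hence

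$$
z=\Psi(0)\ge\min_a\Psi(u^{(a)})\ge\frac{T-7\Delta}8 .
$$

Substituting the bound on $T$ gives $17z+3\omega+14\Delta+2B\ge1$. ∎

We now analyze a $\xi$-greedy run $i_1,\dots,i_q$. The theorem is trivial if $\mathrm{OPT}=0$, so normalize $\mathrm{OPT}=1$. Define

$$
C_j=\bigcup_{l<j}H_{i_l},\qquad D_j=H_{i_j}\setminus C_j,\qquad u_j=1-\nu(C_j),
$$

$$
r_{ij}=\nu(H_i\setminus C_j),\qquad G_j=\max_{i\in[n]}r_{ij},\qquad \sigma_j=qG_j-u_j .
$$

Each $D_j$ is an intersection of half-spaces, so it is convex. The number $\sigma_j$ is the slack in the classical greedy inequality $qG_j\ge u_j$. From

$$
\sum_{i\in O}r_{ij}=\int_{C_j^c}K\,d\nu=u_j+\nu(C_j\cap\{K=0\})+\int_{C_j^c}(K-1)^+d\nu,
$$

we see that the slack is a sum of three nonnegative terms:

$$
\sigma_j=\underbrace{\sum_{i\in O}(G_j-r_{ij})}_{s_j}
+\underbrace{\nu(C_j\cap\{K=0\})}_{z_j}
+\underbrace{\int_{C_j^c}(K-1)^+d\nu}_{\omega_j}. \tag{EC.12}
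$$

**Lemma EC.7.** *If $1\le a<b\le q$ and $w=b-a$, then*

$$
(1-14w/q)(u_a-u_b)\le5\sigma_a+17\sigma_b .
$$

*Proof.* Put $\Delta=(u_a-u_b)/q$. The sets $D_a,\dots,D_{b-1}$ partition $C_b\setminus C_a$. Apply Lemma EC.6 to each of them and add the results. Since $\sum_l(y_l-\Delta)^+\le(\sum_ly_l-\Delta)^+$ for nonnegative $y_l$, we obtain

$$
u_a-u_b\le17z_b+3\omega_a+14w\Delta+2\sum_{i\in O}(r_{ia}-r_{ib}-\Delta)^+ .
$$

Moreover, $r_{ia}\le G_a$ and $G_a-G_b=\Delta+(\sigma_a-\sigma_b)/q$. It follows that

$$
(r_{ia}-r_{ib}-\Delta)^+\le(G_b-r_{ib})+\sigma_a/q .
$$

Summing over $O$ gives

$$
(1-14w/q)(u_a-u_b)\le17z_b+2s_b+3\omega_a+2\sigma_a,
$$

and (EC.12) completes the proof. ∎

Put $v_j=u_j-\xi$. It suffices to show $v_{q+1}\le1/e-1/4000$, so we may assume $v_{q+1}>0$. The greedy rule gives

$$
v_j-v_{j+1}=\nu(D_j)\ge G_j-\frac\xi q=\frac{v_j+\sigma_j}q. \tag{EC.13}
$$

Let $c_j=(1-1/q)^{q-j}$ and $\Gamma=\frac1q\sum_{j=1}^qc_j\sigma_j$. Iterating (EC.13) from $v_1\le1$ yields

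$$
v_{q+1}+\Gamma\le(1-1/q)^q. \tag{EC.14}
$$

**(a) Small batches.** If $q<420$, then

$$
v_{q+1}\le e^{-1-1/(2q)}\le\frac{e^{-1}}{1+1/840}<\frac1e-\frac1{4000}.
$$

**(b) Large batches.** If $q\ge420$, let $w=\lfloor q/28\rfloor$ and $x=w/q\in[1/30,1/28]$. Fix $a\le q-w$ and put $b=a+w$. The sequence $v_j$ is nonincreasing, so (EC.13) implies

$$
u_a-u_b\ge xv_b,\qquad c_bv_b\ge v_{q+1}.
$$

Also, $c_b\le c_a/(1-x)\le\frac{28}{27}c_a$. Multiplying Lemma EC.7 by $c_b$ therefore gives

$$
x(1-14x)\,v_{q+1}\le6c_a\sigma_a+17c_b\sigma_b .
$$

Sum over $a=1,\dots,q-w$ and divide by $q$ to obtain

$$
(1-x)\,x(1-14x)\,v_{q+1}\le23\,\Gamma .
$$

The function $x(1-14x)$ is increasing on $[0,1/28]$, so the coefficient on the left is at least $\frac{27}{28}\cdot\frac{16}{900}=\frac{24}{1400}$. Hence $\Gamma\ge v_{q+1}/1400$, and (EC.14) gives

$$
v_{q+1}\le\frac{1400}{1401\,e}=\frac1e-\frac1{1401\,e}<\frac1e-\frac1{4000}.
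$$

In both cases, the value of the batch is $1-u_{q+1}=1-v_{q+1}-\xi\ge1-1/e+1/4000-\xi$. ∎
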